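\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\head}[1]{\begin{center}\textsc{#1}\end{center}}
\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of the Oracle Property for Hierarchical Selection of
Mean and Association Structures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{ABSTRACT}
\medskip

\noindent This paper gives a short proof of the oracle property stated by Gao
\& Yi (2012) for hierarchical penalized generalized estimating equations
(HPGEE2) with the smoothly clipped absolute deviation (SCAD) penalty. Near the
true parameter, the two penalized stages together are equivalent to one
fixed-point equation that contains no penalty. The map in this equation has a
Lipschitz constant tending to zero. Existence, local uniqueness, root-$n$
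consistency, correct selection and joint asymptotic normality therefore follow
from a single application of the contraction principle. The tuning parameter
need only satisfy $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Two
regularity conditions that the original proofs use without listing them are
made explicit, and are verified under a standard domination assumption.

\head{1. Introduction}

In family and longitudinal studies with binary outcomes, covariates may affect
both the probability of an outcome and the dependence between outcomes in a
cluster. Liang \& Zeger (1986) introduced generalized estimating equations for
the first kind of effect. Prentice (1988) added equations for correlations, and
Carey, Zeger \& Diggle (1993) developed alternating logistic regressions for
odds ratios. To choose covariates for both parts of such a model, Gao \& Yi
(2012) applied the SCAD penalty of Fan \& Li (2001) to the mean equations and
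afterwards to the association equations. Their main result, given as four
theorems, says that the resulting estimators behave asymptotically as if both
true submodels were known.

Results of this type are usually proved in one of two ways. The first, which
goes back to Fan \& Li (2001), finds a root-$n$ consistent solution, shows that
the penalty dominates in the null coordinates, and then expands the equations
and the penalty to obtain the limit law. Johnson, Lin \& Zeng (2008) did this
for general estimating functions, using approximate zero-crossings and a
further argument for exact roots. Gao \& Yi (2012) go through the three steps
once for each stage. Their existence step also has a gap: it applies the
intermediate value theorem to a vector-valued function on a segment, where the
coordinates need not vanish at a common point. The second way analyses the
estimator in the true submodel and then checks it against the full penalized
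problem (Kim, Choi \& Oh, 2008; Wang, Zhou \& Qu, 2012; Loh \& Wainwright,
2017). The closest work of this kind is Gauss \& Nagler (2024), which covers
stepwise equations in the much wider setting of diverging dimension and treats
consistency, selection, uniqueness and normality in separate theorems.

We replace these sequences of arguments by one equivalence. In the coordinate
$h=\sqrt n(\theta-\theta_0)$, on a slowly growing cube, the solutions of the
two-stage problem are exactly the fixed points of a nearly constant map. Such a
map has one fixed point, which is close to its value at the origin, and that
value is asymptotically normal. No preliminary consistency or rate argument is
needed, the penalty is never expanded, and the error of the first stage does
not have to be carried into the second.

The ingredients are known, and the contribution is this reduction. Stacking
sequential equations is the device of Newey (1984). Contractions were used for
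unpenalized equations by Yuan \& Jennrich (1998) and Jacod \& S{\o}rensen
(2018), and with soft thresholding for penalized linear equations by Wu, Liang
\& Shi (2026), among others. The insensitivity of the mean equations to the
association parameter is from Liang \& Zeger (1986), and the comparison of
$\sqrt n$ with $n\lambda_n$ is from Fan \& Li (2001).

Sections 2 and 3 describe the model and the penalized equations, Section 4
states the theorems, and Section 5 concludes. Appendix A lists the regularity
conditions and explains how they differ from the list printed by Gao \& Yi
(2012). Appendix B contains the whole proof. Appendix C examines the conditions
and is not used in the proof.

\head{2. Notation and model formulation}

We observe $n$ independent and identically distributed clusters. Cluster $i$
has binary responses $Y_i=(Y_{i1},\dots,Y_{in_i})^T$, and $X_i$ collects its
size and its covariates. Given $X_i$, the means $\mu_{ij}$ and the pairwise odds
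ratios $\phi_{ijk}$ satisfy
$$
g(\mu_{ij})=x_{ij}^T\beta,\qquad \log\phi_{ijk}=z_{ijk}^T\alpha\quad(j<k),
$$
where $\beta\in\mathbb R^p$, $\alpha\in\mathbb R^q$, and $p,q$ are fixed. Write
$\theta=(\beta^T,\alpha^T)^T$, with true value $\theta_0$.

The model determines $B_i=\text{cov}(Y_i\mid X_i)$ and
$\zeta_{ijk}=E(Y_{ij}\mid Y_{ik},X_i)$ as functions of $\theta$. Put
$A_i=Y_i-\mu_i$, $C_i=\partial\mu_i/\partial\beta^T$,
$R_i=(Y_{ij}-\zeta_{ijk})_{j<k}$, $T_i=\partial\zeta_i/\partial\alpha^T$ and
$S_i=\text{diag}\{\zeta_{ijk}(1-\zeta_{ijk})\}$. The estimating function of
alternating logistic regressions is
$$
U(\theta)=\begin{pmatrix}U_\beta(\beta,\alpha)\\ U_\alpha(\beta,\alpha)\end{pmatrix}
=\sum_{i=1}^n u_i(\theta),\qquad
u_i=\begin{pmatrix}C_i^TB_i^{-1}A_i\\ T_i^TS_i^{-1}R_i\end{pmatrix},
$$
and the unpenalized estimator $(\hat\beta_A,\hat\alpha_A)$ is a root of $U$.
With a dot denoting the Jacobian, let $H=-E\dot u_1(\theta_0)$ and
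$V=\text{cov}\{u_1(\theta_0)\}$.

At $\theta_0$, the residual $A_i$ has mean zero given $X_i$. It does not involve
$\alpha$, and its coefficient depends on the data only through $X_i$. Likewise
$R_{ijk}$ has mean zero given $(Y_{ik},X_i)$, and these variables determine its
coefficient. Hence
\begin{equation}\label{orth}
Eu_1(\theta_0)=0,\qquad
H=\begin{pmatrix}H_{\beta\beta}&0\\ H_{\alpha\beta}&H_{\alpha\alpha}\end{pmatrix}.
\end{equation}
Throughout, $\|\cdot\|$ is the maximum norm of a vector, or the induced norm of
a matrix, which is its largest absolute row sum.

\head{3. Methodology}

For a fixed $a>2$, the SCAD penalty has derivative
$p'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $t\ge0$. We use only that
\begin{equation}\label{scad}
p'_\lambda(t)=\lambda\quad(0\le t\le\lambda),\qquad
p'_\lambda(t)=0\quad(t\ge a\lambda).
\end{equation}
HPGEE2 obtains $\hat\beta$ from
\begin{equation}\label{one}
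U_{\beta_j}(\beta,\hat\alpha_A)=np'_{\lambda_n}(|\beta_j|)\sign(\beta_j),
\qquad j=1,\dots,p,
\end{equation}
and then $\hat\alpha$ from
\begin{equation}\label{two}
U_{\alpha_j}(\hat\beta,\alpha)=np'_{\lambda_n}(|\alpha_j|)\sign(\alpha_j),
\qquad j=1,\dots,q.
\end{equation}
Here $\sign(0)$ may be any number in $[-1,1]$. At a zero coordinate, the
equation thus requires its left side to lie in $[-n\lambda_n,n\lambda_n]$.

Remark 1: This is the usual subgradient convention. Gao \& Yi (2012) write
$\sign(0)=0$, but their proofs accept a change of sign at zero as a solution,
and their algorithm uses soft thresholding. The solution found below has that
change of sign. If $\sign(0)=0$ were taken literally, no root-$n$ consistent
solution would exist once a true coefficient is zero; see Appendix C.

\head{4. Theory}

Let $s$, $v$ and $\A$ index the nonzero coordinates of $\beta_0$, $\alpha_0$ and
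$\theta_0$, so that $\theta_\A=(\beta_s^T,\alpha_v^T)^T$. As subscripts, these
sets select subvectors and submatrices. By a \emph{root-$n$ consistent
solution} we mean an estimator that has error $O_p(n^{-1/2})$ and solves its
equations with probability tending to one. All four theorems assume the
conditions of Appendix A together with
$$
\lambda_n\to0,\qquad \sqrt n\lambda_n\to\infty.
$$
They are numbered as in Gao \& Yi (2012). The first two concern the mean model.

\begin{thm}
Equations \eqref{one} have a root-$n$ consistent solution $\hat\beta$, and
$P(\{j:\hat\beta_j\ne0\}=s)\to1$. Any other root-$n$ consistent solution equals
$\hat\beta$ with probability tending to one.
\end{thm}

\begin{thm}
$\sqrt n\,H_{ss}(\hat\beta_s-\beta_{s0})\to N(0,V_{ss})$ in distribution.
\end{thm}

The next two concern the association model and the joint limit.

\begin{thm}
Given $\hat\beta$, equations \eqref{two} have a root-$n$ consistent solution
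$\hat\alpha$, and $P(\{j:\hat\alpha_j\ne0\}=v)\to1$. Any other root-$n$
consistent solution equals $\hat\alpha$ with probability tending to one.
\end{thm}

\begin{thm}
In distribution,
$$
\sqrt n\begin{pmatrix}\hat\beta_s-\beta_{s0}\\ \hat\alpha_v-\alpha_{v0}\end{pmatrix}
\to N\left\{0,\;B\begin{pmatrix}V_{ss}&V_{sv}\\ V_{vs}&V_{vv}\end{pmatrix}B^T\right\},
\qquad
B=\begin{pmatrix}H_{ss}&0\\ H_{vs}&H_{vv}\end{pmatrix}^{-1}.
$$
\end{thm}

This is the sandwich covariance of alternating logistic regressions fitted to
the true submodels, so the theorems give the oracle property.

Remark 2: The original Theorems 2 and 4 also display vectors $b_1,b_2$ and
matrices $\Sigma_1,\Sigma_2$, formed from $p'_{\lambda_n}$ and $p''_{\lambda_n}$
at the nonzero true coefficients. By \eqref{scad} these are exactly zero once
$a\lambda_n<\min_{j\in\A}|\theta_{j0}|$, so the statements agree. We have also
corrected three misprints: the rate $n^{1/2}$ in Theorems 1 and 3, the index
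set $j\in v$ in Theorem 3, and the sign in the definition of $H_{\alpha\beta}$.

\head{5. Conclusion}

At distances from $\theta_0$ that are small compared with $\lambda_n$, the SCAD
penalty replaces the equation of each null coefficient by $\theta_j=0$ and
leaves the other equations unchanged. One contraction then handles both stages.
The argument also covers the hierarchical constraints for which HPGEE2 was
designed. Suppose that $\hat\alpha_x$ is forced to be zero whenever
$\hat\beta_x=0$, and that $\theta_0$ obeys the same rule. With probability
tending to one, the constraint affects only null coefficients, whose equations
already read $\theta_j=0$. The four theorems therefore hold for the constrained
procedure as well.

\head{Appendix A: Regularity conditions}

\begin{enumerate}
\item[1)] The $u_i$ are continuously differentiable on a fixed neighbourhood of
$\theta_0$. The matrices $H$ and $V$ are finite, and $H_{\beta\beta}$,
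$H_{\alpha\alpha}$ and $V$ are positive definite.
\item[2)] For each fixed $M$,
$$
\Delta_n(M):=\sup_{\sqrt n\|\theta-\theta_0\|\le M}\|n^{-1}\dot U(\theta)+H\|=o_p(1).
$$
\item[3)] $\hat\alpha_A-\alpha_0=O_p(n^{-1/2})$.
\end{enumerate}

Condition 1 is the first condition of Gao \& Yi (2012), slightly weakened,
together with the smoothness needed for their expansions. Conditions 2 and 3
are not in their printed list, but their proofs rely on them. Condition 3 is
invoked there directly. Condition 2 is the precise form of the law of large
numbers that they apply to $\dot U$ at data-dependent points within
$O_p(n^{-1/2})$ of $\theta_0$. To support that step they assume continuity of
$E\dot u_1(\theta)$ and $\text{cov}\{u_1(\theta)\}$ at $\theta_0$, and a finite
variance for $\dot u_1(\theta)$.

If their moment assumption is read as applying to the local supremum of
$\|\dot u_1\|$, then Conditions 2 and 3 follow, and a first moment is already
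enough (Proposition 5). If it is read only pointwise in $\theta$, it does not
justify their step, and we make no claim under that reading. An example in
Appendix C shows that Theorem 4 can then fail for general estimating functions
satisfying \eqref{orth}.

\head{Appendix B: Proof of the theorems}

\noindent\textbf{Proof of Theorems 1--4}

\begin{proof}
Choose constants $M_n\to\infty$ so slowly that $M_n=o(\sqrt n\lambda_n)$ and
$\epsilon_n:=\Delta_n(M_n)=o_p(1)$. To do so, take $n_1<n_2<\cdots$ such that
$\sqrt n\lambda_n\ge k^2$ and $P\{\Delta_n(k)>1/k\}<1/k$ for $n\ge n_k$, and set
$M_n=k$ for $n_k\le n<n_{k+1}$. For $h$ in the cube $Q_n=\{\|h\|\le M_n\}$ put
$$
\theta=\theta_0+\frac h{\sqrt n},\qquad
\Psi(\theta)=\begin{pmatrix}U_\beta(\beta,\hat\alpha_A)\\ U_\alpha(\beta,\alpha)\end{pmatrix},
\qquad W(h)=\frac{\Psi(\theta)}{\sqrt n}+Hh.
$$
Solving \eqref{one} and then \eqref{two} is the same as solving
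\begin{equation}\label{stack}
\Psi_j(\theta)=np'_{\lambda_n}(|\theta_j|)\sign(\theta_j),\qquad j=1,\dots,p+q.
\end{equation}
By the central limit theorem, $Z_n=U(\theta_0)/\sqrt n\to N(0,V)$. Below we meet
finitely many events whose probabilities tend to one, and we work on their
intersection.

\emph{Step 1: $W$ is nearly constant.} By Condition 3,
$\sqrt n\|\hat\alpha_A-\alpha_0\|\le M_n$ with probability tending to one. The
last $q$ rows of $\dot W(h)$ are those of $n^{-1}\dot U(\theta)+H$. Since
$H_{\beta\alpha}=0$, its first $p$ rows are those of
$n^{-1}\dot U(\beta,\hat\alpha_A)+H$ with the last $q$ entries set to zero. Thus
$\|\dot W\|\le\epsilon_n$ on $Q_n$, and
\begin{equation}\label{lip}
\|W(h)-W(h')\|\le\epsilon_n\|h-h'\|,\qquad h,h'\in Q_n.
\end{equation}
Again because $H_{\beta\alpha}=0$, we have
$\|n^{-1}\partial U_\beta(\beta_0,\alpha)/\partial\alpha^T\|\le\epsilon_n$ on the
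segment from $\alpha_0$ to $\hat\alpha_A$. Therefore
\begin{equation}\label{zero}
\|W(0)-Z_n\|\le\epsilon_n\sqrt n\|\hat\alpha_A-\alpha_0\|=o_p(1).
\end{equation}

\emph{Step 2: the penalty drops out.} By \eqref{lip} and \eqref{zero},
$$
\sup_{h\in Q_n}\|\Psi(\theta)\|/\sqrt n\le\|W(0)\|+(\epsilon_n+\|H\|)M_n
=o_p(\sqrt n\lambda_n).
$$
So, with probability tending to one, $\|\Psi\|<n\lambda_n$ on the whole cube.
Since $M_n/\sqrt n=o(\lambda_n)$ and $\lambda_n\to0$, the following also hold on
the whole cube for large $n$.
\begin{itemize}
\item If $j\notin\A$, then $|\theta_j|\le\lambda_n$. By \eqref{scad}, equation
$j$ of \eqref{stack} requires $|\Psi_j|=n\lambda_n$ when $\theta_j\ne0$, and only
$|\Psi_j|\le n\lambda_n$ when $\theta_j=0$. It holds if and only if $h_j=0$.
\item If $j\in\A$, then $|\theta_j|>a\lambda_n$. By \eqref{scad}, equation $j$
is $\Psi_j=0$, that is, $(Hh)_j=W_j(h)$.
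\end{itemize}
The matrix $H_{\A\A}$ is invertible by \eqref{orth} and Condition 1. Let $K$ be
the $(p+q)\times(p+q)$ matrix with $K_{\A\A}=H_{\A\A}^{-1}=B$ and zeros
elsewhere. On $Q_n$, system \eqref{stack} is then equivalent to
\begin{equation}\label{fix}
h=KW(h).
\end{equation}

\emph{Step 3: the fixed point.} With probability tending to one,
$\|K\|\epsilon_n\le1/2$ and $\|KW(0)\|\le M_n/2$. By \eqref{lip}, $KW$ is then a
contraction of $Q_n$ into itself, so \eqref{fix} has exactly one solution
$\hat h$ in $Q_n$. It is measurable, being the limit of the iterates started at
$0$. From $\|\hat h-KW(0)\|\le\|K\|\epsilon_n\|\hat h\|$ we get
$\|\hat h\|\le2\|KW(0)\|=O_p(1)$, and then, by \eqref{zero},
\begin{equation}\label{lin}
\hat h=KZ_n+o_p(1).
\end{equation}

Put $\hat\theta=\theta_0+\hat h/\sqrt n$, and define it as $0$ off the events
above. By Step 2 it solves both stages and has support exactly $\A$, with
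probability tending to one. Equation \eqref{lin} gives root-$n$ consistency. Its
coordinates in $\A$ give Theorem 4, and those in $s$ give Theorem 2.

For uniqueness, note that any root-$n$ consistent solution lies in the cube
with probability tending to one. Since $H$ is block triangular, Step 2
identifies \eqref{one} with the first $p$ equations of \eqref{fix}. These involve
only the first $p$ coordinates of $h$, and by the contraction property they
have one solution in the cube. This completes Theorem 1. Uniqueness in
\eqref{fix} completes Theorem 3.
\end{proof}

\head{Appendix C: On the conditions}

We first verify Conditions 2 and 3 under the usual domination assumption
(cf.\ Jacod \& S{\o}rensen, 2018, Condition 3.1).

\begin{prop}
Assume Condition 1, and suppose that
$E\sup_{\theta\in N}\|\dot u_1(\theta)\|<\infty$ for some neighbourhood $N$ of
$\theta_0$. Then Condition 2 holds, $U$ has a consistent root with probability
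tending to one, and every consistent root satisfies Condition 3.
\end{prop}

\begin{proof}
For any positive constants $r_n\to0$,
$$
\Delta_n(\sqrt n\,r_n)\le\|n^{-1}\dot U(\theta_0)+H\|
+\frac1n\sum_{i=1}^n\sup_{\|\theta-\theta_0\|\le r_n}
\|\dot u_i(\theta)-\dot u_i(\theta_0)\|.
$$
The first term is $o_p(1)$ by the law of large numbers, and the mean of the
second tends to zero by dominated convergence. This gives Condition 2. Step 3
of Appendix B, with $U$ in place of $\Psi$ and $H^{-1}$ in place of $K$, gives a
consistent root. Any consistent root $\theta_0+h/\sqrt n$ lies within some
$r_n\to0$ of $\theta_0$ with probability tending to one. Then
$\|Hh-Z_n\|\le\Delta_n(\sqrt n\,r_n)\|h\|$, and $h=O_p(1)$ because $H$ is
invertible.
\end{proof}

For example, suppose that cluster sizes are bounded, that the inverse link is a
twice continuously differentiable map into $(0,1)$, and that the covariates lie
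in a compact set on which $B_i(\theta_0)$ is nonsingular. Then $\dot u_1$ is
bounded near $\theta_0$ by compactness, so domination is automatic.

\medskip
\noindent\textbf{The convention at zero.} Let $j\notin\A$. A root in the cube
under the convention $\sign(0)=0$ is also a solution in our sense. It must
therefore equal $\hat\theta$ and satisfy $\Psi_j(\hat\theta)=0$. However,
$$
\Psi(\hat\theta)/\sqrt n=W(\hat h)-H\hat h=(I-HK)Z_n+o_p(1).
$$
The $(j,j)$ entry of $I-HK$ is $1$ and $V$ is positive definite, so coordinate
$j$ has a nondegenerate normal limit. Hence $P\{\Psi_j(\hat\theta)=0\}\to0$, which
proves the last claim of Remark 1.

\medskip
\noindent\textbf{Pointwise moment bounds.} The following estimating function is
not that of a binary regression. It shows that Theorem 4 cannot be deduced from
\eqref{orth}, Conditions 1 and 3, continuity of the moments and a bounded
variance of the Jacobian alone.

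Let $p=q=3$, let every coordinate of $\theta_0$ be nonzero, and write
$t=\beta-\beta_0$ and $w=\alpha-\alpha_0$. An observation has four independent
parts: $\xi,\eta\sim N(0,I_3)$, a fair random sign $\sigma$, and a point
$X\in\mathbb R^3$ with uniform direction and with Euclidean length $r$ uniform
on $(0,1/2)$. Let $\psi:\mathbb R^3\to\mathbb R^3$ be smooth, equal to the
identity near $0$, and zero outside the unit ball. Set
$$
u_\beta=\xi-t+\frac\sigma r\,\psi\Bigl(\frac{w-X}{r^5}\Bigr),\qquad
u_\alpha=\eta-t-w.
$$
The last term of $u_\beta$ and its derivative vanish unless $|w-X|\le r^5$. This
event has probability $O(|w|^{13})$, and on it both are $O(|w|^{-6})$, so their
second moments are $O(|w|)$. Thus the Jacobian has bounded variance, and
$\text{cov}\{u(\theta)\}\to V=I$ as $\theta\to\theta_0$. The expected Jacobian is
constant, with $H_{\beta\beta}=H_{\alpha\beta}=H_{\alpha\alpha}=I$ and
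$H_{\beta\alpha}=0$.

Mark with a star the observation having the smallest $r$. Both $r_*$ and its
distance to the next value are of exact order $1/n$ in probability. So, with
probability tending to one, no other $\psi$ term contributes at
$w=X_*+r_*^5y$ with $|y|\le1$. There $U=0$ is solved by $t=\bar\eta-w$ and
$$
y=\frac{\bar\eta-\bar\xi-X_*}{\sigma_*/(nr_*)+r_*^5}=O_p(n^{-1/2}),
$$
where bars denote sample means. This root is root-$n$ consistent and has
$w=O_p(1/n)$. Take it as $(\hat\beta_A,\hat\alpha_A)$. The penalty terms vanish
near $\theta_0$ and each stage is linear in its own parameter, so the only
consistent two-stage solution is this same root. Hence
$\sqrt n(\hat\alpha-\alpha_0)\to0$ in probability, whereas Theorem 4 would give
the limit $N(0,2I_3)$.

\bigskip
\noindent{\large\bf References}
\begin{description}

\item Carey, V., Zeger, S. L. \& Diggle, P. (1993). Modelling multivariate
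binary data with alternating logistic regressions. \emph{Biometrika}
\textbf{80}, 517--526.

\item Fan, J. \& Li, R. (2001). Variable selection via nonconcave penalized
likelihood and its oracle properties. \emph{Journal of the American Statistical
Association} \textbf{96}, 1348--1360.

\item Gao, X. \& Yi, G. Y. (2012). Simultaneous model selection and estimation
for mean and association structures with clustered binary data.
arXiv:1208.4379.

\item Gauss, J. \& Nagler, T. (2024). Asymptotics for estimating a diverging
number of parameters -- with and without sparsity. arXiv:2411.17395, version of
August 2026.

\item Jacod, J. \& S{\o}rensen, M. (2018). A review of asymptotic theory of
estimating functions. \emph{Statistical Inference for Stochastic Processes}
\textbf{21}, 415--434.

\item Johnson, B. A., Lin, D. Y. \& Zeng, D. (2008). Penalized estimating
functions and variable selection in semiparametric regression models.
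\emph{Journal of the American Statistical Association} \textbf{103}, 672--680.

\item Kim, Y., Choi, H. \& Oh, H.-S. (2008). Smoothly clipped absolute deviation
on high dimensions. \emph{Journal of the American Statistical Association}
\textbf{103}, 1665--1673.

\item Liang, K.-Y. \& Zeger, S. L. (1986). Longitudinal data analysis using
generalized linear models. \emph{Biometrika} \textbf{73}, 13--22.

\item Loh, P.-L. \& Wainwright, M. J. (2017). Support recovery without
incoherence: a case for nonconvex regularization. \emph{Annals of Statistics}
\textbf{45}, 2455--2482.

\item Newey, W. K. (1984). A method of moments interpretation of sequential
estimators. \emph{Economics Letters} \textbf{14}, 201--206.

\item Prentice, R. L. (1988). Correlated binary regression with covariates
specific to each binary observation. \emph{Biometrics} \textbf{44}, 1033--1048.

\item Wang, L., Zhou, J. \& Qu, A. (2012). Penalized generalized estimating
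equations for high-dimensional longitudinal data analysis. \emph{Biometrics}
\textbf{68}, 353--360.

\item Wu, X., Liang, R. \& Shi, J. Q. (2026). Byzantine-robust sparse regression
with missing covariates. arXiv:2610.35321.

\item Yuan, K.-H. \& Jennrich, R. I. (1998). Asymptotics of estimating equations
under natural conditions. \emph{Journal of Multivariate Analysis} \textbf{65},
245--260.

\end{description}
\end{document}
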